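# A short convergence proof for the scalar homographic scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Dubois and Saïdi for the homographic scheme applied to the Riccati equation $x'=q+2ax-kx^2$, with $k>0$, $q\ge 0$ and $(a,q)\neq(0,0)$. For small time steps, and for initial data in a compact subset of the basin of the stable equilibrium, the error is of order one uniformly in time, and of order two if $a=0$. The scheme follows an exact trajectory at a slightly modified constant speed, and one linear differential equation then controls the whole error.

**Keywords**: Riccati equation, change of time, uniform error estimate.

**AMS classification**: 65L05, 65L20, 65L70.

**Contents**

1) Introduction
2) Scalar Riccati equation
3) Sharpness of the estimate
4) Conclusion
5) References

## 1) Introduction.

• Consider a scalar system $y'=ay+bv$, with $b\ne0$, whose control $v$ must minimize the cost

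$$(1.1)\qquad J(v)=\frac12\int_0^T\big(q\,y^2+r\,v^2\big)\,{\rm d}t+\frac d2\,y(T)^2,\qquad q\ge0,\quad r>0,\quad d\ge 0 .$$

The optimal feedback is $v(t)=-(b/r)\,x(T-t)\,y(t)$ (see *e.g.* Lewis [Le86]), where $x$ solves the Riccati equation

$$(1.2)\qquad \frac{{\rm d}x}{{\rm d}t}=F(x),\qquad F(x)=q+2ax-kx^2,$$

with $k=b^2/r$ and $x(0)=d$. Dubois and Saïdi designed a "homographic" scheme for (1.2) which keeps $x$ nonnegative whatever the time step. Their main theorem, stated in [DS2k] and proved as Theorem 1 of [DS11], bounds its error on the whole half-line $t\ge0$.

• The proof in [DS11] is the only one we know for this scheme. It solves both the equation and the recurrence in closed form, passes to a cross-ratio, and compares a geometric sequence with an exponential through a third order expansion of a logarithm. This takes seven lemmas and a final discussion of three cases. The effect of the initial error is estimated separately.

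• The proof below has two steps. We differentiate the scheme with respect to its time step, and find that it follows a solution of (1.2) at a constant speed close to $1$. We then divide the error by the distance to the unstable equilibrium, and find that the quotient obeys a damped linear equation with an integrable source. No closed form solution, Taylor expansion or separation into cases is needed. Both orders of accuracy and the dependence on the initial error come from the same inequality.

• The first step is a version of a known fact: suitable homographic recurrences reproduce Riccati flows with constant coefficients exactly. See Turbiner and Winternitz [TW99], the denominator functions of Mickens [Mi02], and Morishita's discretization of the logistic equation, reviewed in [GTW26]. The quotient of our two identities (2.11) is relation (2.21) of [DS11]; we use their product instead. Viewing a scheme as the flow of a modified equation is the idea of backward error analysis (see *e.g.* Hairer and Lubich [HL00]). Error bounds that are uniform in time, for trajectories attracted by a stable hyperbolic equilibrium, are studied in more general settings by Sanz-Serna and Stuart [SS92] and by Viswanath [Vi01]. No result of these papers is used in our proofs.

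• Section 2 contains the theorem and its complete proof. Section 3 is a complement, showing that the orders are exact and that the error constant has to depend on the upper bound for the initial data. The matrix scheme of [DS11] is not considered.

## 2) Scalar Riccati equation.

• We assume throughout that

$$(2.1)\qquad k>0,\qquad q\ge0,\qquad a^2+q^2>0,$$

and we put

$$(2.2)\qquad \omega=\sqrt{a^2+kq},\qquad \tau=\frac1{2\omega},\qquad x^*=\frac{a+\omega}{k},\qquad x_-=\frac{a-\omega}{k}.$$

Then

$$(2.3)\qquad F(u)=k\,(x^*-u)(u-x_-),\qquad x^*-x_-=\frac1{k\tau}.$$

Let $x(t;u)$ be the solution of (1.2) starting from $u>x_-$. The function $F$ is positive between $x_-$ and $x^*$ and negative beyond $x^*$, and a solution cannot cross an equilibrium. Hence $x(t;u)$ exists for all $t\ge0$, **is monotone, and stays between $u$ and $x^*$**.

**Definition 1. Homographic scheme** ([DS2k], [DS11]).

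Let $a^\pm=\max(\pm a,0)$ and $\Delta t>0$. The sequence $(x_j)$ is given by $x_0=d_\Delta$ and

$$(2.4)\qquad \frac{x_{j+1}-x_j}{\Delta t}+k\,x_jx_{j+1}-2a^+x_j+2a^-x_{j+1}-q=0 .$$

Solving for the increment, this reads

$$(2.5)\qquad x_{j+1}=x_j+\frac{\Delta t\,F(x_j)}{1+\Delta t\,(kx_j+2a^-)} .$$

**Theorem 1. Convergence, uniformly in time.**

Assume (2.1), fix $C>0$ and $0<\eta<1/(k\tau)$, and let $d$ and $d_\Delta$ satisfy

$$(2.6)\qquad -\frac1{k\tau}+\eta\le d-x^*\le C,\qquad -\frac1{k\tau}+\eta\le d_\Delta-x^*\le C .$$

• For $0<\Delta t<2\tau$ the scheme is well defined and, for every $j\ge0$,

$$(2.7)\qquad |x(j\Delta t;d)-x_j|\le\frac1{k\tau\eta}\Big[\,|d-d_\Delta|+|d_\Delta-x^*|\,\big(2|a|\,\Delta t+kq\,\Delta t^2\big)\Big].$$

• In particular, there is a constant $A$, depending only on $k,a,q$ and the fixed numbers $\eta,C$, such that for every $j\ge0$ and $0<\Delta t\le B=\tau$,

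$$(2.8)\qquad |x(j\Delta t;d)-x_j|\le\begin{cases}A\,\big(\Delta t+|d-d_\Delta|\big)&\text{if } a\ne0,\\[2pt] A\,\big(\Delta t^2+|d-d_\Delta|\big)&\text{if } a=0.\end{cases}$$

**Remark.**

• The estimates (2.8) are the conclusions (2.28) and (2.29) of Theorem 1 in [DS11], where they are obtained with some $B\le\tau/2$. That theorem also assumes $d\ge0$, $d_\Delta>0$ and $1+2|a|\Delta t-kq\,\Delta t^2\neq0$. We do not need the first two conditions, and the third holds automatically for $\Delta t<2\tau$.

**Lemma 1. The scheme samples an exact solution.**

Assume (2.1), $0<\Delta t<2\tau$ and $d_\Delta>x_-$. The function

$$(2.9)\qquad D(s)=(1+|a|s)^2-\omega^2s^2=1+2|a|s-kq\,s^2$$

is positive on $[0,\Delta t]$, the scheme is well defined, and for every $j\ge0$

$$(2.10)\qquad x_j=x(j\sigma;d_\Delta),\qquad\text{where}\quad \sigma=\int_0^{\Delta t}\frac{{\rm d}s}{D(s)} .$$

**Proof of Lemma 1.**

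• Let $0\le s\le\Delta t$. Since $\omega s<1$, we have $D(s)>0$. Fix $u>x_-$ and consider one step of length $s$ starting from $u$:

$$g(s)=u+\frac{s\,F(u)}{N(s)},\qquad N(s)=1+s\,(ku+2a^-).$$

Because $ku>a-\omega$ and $a+2a^-=|a|$, we have $N(s)\ge1+s(|a|-\omega)>0$. Inserting the factorization (2.3) in the definition of $g$ gives

$$(2.11)\qquad x^*-g=(x^*-u)\,\frac{1+s(|a|-\omega)}{N},\qquad g-x_-=(u-x_-)\,\frac{1+s(|a|+\omega)}{N}.$$

Multiplying these identities, we get $F(g)=D\,F(u)/N^2$. Direct differentiation gives $g'=F(u)/N^2$. Therefore

$$(2.12)\qquad g'(s)=\frac{F(g(s))}{D(s)},\qquad g(0)=u .$$

The function $s\mapsto x\big(\int_0^s 1/D\,;\,u\big)$ solves the same Cauchy problem, so $g(\Delta t)=x(\sigma;u)$ by uniqueness. This value is again larger than $x_-$, and $\sigma$ does not depend on $u$. Relation (2.10) follows by induction on $j$. $\square$

**Proof of Theorem 1.**

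• Hypothesis (2.6) gives $d,\,d_\Delta\ge x_-+\eta$, so Lemma 1 applies. By the mean value theorem, $\sigma=\Delta t/D(\theta)$ for some $\theta\in[0,\Delta t]$. Put

$$x(t)=x(t;d),\qquad \xi(t)=x\big(t/D(\theta)\,;\,d_\Delta\big),\qquad \mu=D(\theta)-1 .$$

Then

$$(2.13)\qquad \xi(j\Delta t)=x_j,\qquad \xi'=F(\xi)-\mu\,\xi',\qquad |\mu|\le2|a|\,\Delta t+kq\,\Delta t^2 .$$

• Let $w=x-x_->0$, and consider the relative error

$$E=\frac{x-\xi}{w}=1-\frac{\xi-x_-}{w}.$$

By (2.3) we have $w'/w=k(x^*-x)$ and $F(\xi)=k(x^*-\xi)(\xi-x_-)$. With (2.13), this gives

$$(2.14)\qquad E'=\frac{\mu\,\xi'-F(\xi)+k(x^*-x)(\xi-x_-)}{w}=-k\,(\xi-x_-)\,E+\mu\,\frac{\xi'}{w}.$$

The coefficient of $E$ is negative, since $\xi>x_-$. Variation of constants therefore yields

$$(2.15)\qquad |E(t)|\le\frac{|d-d_\Delta|}{w(0)}+|\mu|\int_0^t\frac{|\xi'(s)|}{w(s)}\,{\rm d}s .$$

• Let $0\le s\le t$. Since $x(s)$ lies between $d$ and $x^*$, we have $w(s)\ge\eta$. Since $x(t)$ lies between $x(s)$ and $x^*$, we deduce

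$$\frac{w(t)}{w(s)}\le\max\Big(1,\frac1{k\tau\,w(s)}\Big)\le\frac1{k\tau\eta}.$$

Moreover $\xi$ is monotone and stays between $d_\Delta$ and $x^*$, so $\int_0^t|\xi'|\le|d_\Delta-x^*|$. Multiplying (2.15) by $w(t)$, we obtain

$$|x(t)-\xi(t)|\le\frac1{k\tau\eta}\Big[\,|d-d_\Delta|+|\mu|\,|d_\Delta-x^*|\,\Big].$$

Taking $t=j\Delta t$ and using (2.13) proves (2.7). Finally $|d_\Delta-x^*|\le C+1/(k\tau)$, so both lines of (2.8) hold with

$$A=\frac1{k\tau\eta}\Big[1+\Big(C+\frac1{k\tau}\Big)\big(2|a|+kq\,(1+\tau)\big)\Big].\qquad\square$$

## 3) Sharpness of the estimate.

• In [DS11] the number $C$ is fixed in the hypotheses and appears in the formulas for $A$, although the statement lists only $k,a,q,\eta$ as the parameters of $A$. The next proposition shows that $C$ has to be counted among them, so nothing is lost in the formulation above.

**Proposition 1. Exact orders and role of the constant $C$.**

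Assume (2.1). The exponents of $\Delta t$ in (2.8) cannot be increased. Moreover, any constant $A$ for which (2.8) holds for all data satisfying (2.6), with some $B>0$, grows at least linearly in $C$ as $C\to\infty$.

**Proof of Proposition 1.**

• Take $d=d_\Delta=x^*+C>0$, fix $t>0$, and let $\Delta t=t/j$ with $j\to\infty$. Lemma 1 gives $x_j=x(t\sigma/\Delta t\,;d)$. By (2.9) and (2.10), $\sigma/\Delta t=1-|a|\Delta t+O(\Delta t^2)$ in general, and $\sigma/\Delta t=1+\frac13kq\,\Delta t^2+O(\Delta t^4)$ if $a=0$. Since $F(x(t;d))\ne0$, it follows that

$$(3.1)\qquad |x(t;d)-x_j|\ \sim\ t\,|F(x(t;d))|\times\begin{cases}|a|\,\Delta t&\text{if } a\ne0,\\[2pt] \frac13kq\,\Delta t^2&\text{if } a=0.\end{cases}$$

In the second case $q>0$ by (2.1). This proves the first assertion.

• For $C$ large we have $d/2>x^*$, and we may choose $t$ so that $x(t;d)=d/2$. The function $|F|$ increases on $[x^*,\infty)$, so $d/2\le t\,|F(d)|$. Hence

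$$t\,|F(x(t;d))|\ \ge\ \frac d2\,\frac{|F(d/2)|}{|F(d)|}\ \sim\ \frac C8\qquad(C\to\infty).$$

Comparing (3.1) with (2.8) gives the second assertion. $\square$

## 4) Conclusion.

• Under (2.1), for $\Delta t<2\tau$ and initial data above $x_-$, the scalar homographic scheme is the exact flow with each step $\Delta t$ replaced by $\int_0^{\Delta t}{\rm d}s/(1+2|a|s-kq\,s^2)$. The order of accuracy can be read from this denominator: its linear term vanishes exactly when $a=0$. The error bound is uniform in time because equation (2.14) is damped and a bounded monotone trajectory has finite length.

## 5) References.

[DS2k] F. Dubois, A. Saïdi. Unconditionally stable scheme for Riccati equation, *ESAIM: Proceedings*, vol. 8, p. 39-52, 2000; arXiv:1101.4142.

[DS11] F. Dubois, A. Saïdi. Homographic scheme for Riccati equation, *CNAM-IAT report* 338-2K, 2000; arXiv:1101.2060, 2011.

[GTW26] B. Grammaticos, T. Tamizhmani, R. Willox. On unconventional discretisations, arXiv:2607.19413, 2026.

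[HL00] E. Hairer, C. Lubich. Asymptotic expansions and backward analysis for numerical integrators, in *Dynamics of Algorithms*, Springer, New York, p. 91-106, 2000.

[Le86] F.L. Lewis. *Optimal Control*, Wiley-Interscience, New York, 1986.

[Mi02] R.E. Mickens. Nonstandard finite difference schemes for differential equations, *J. Difference Equ. Appl.*, vol. 8, p. 823-847, 2002.

[SS92] J.M. Sanz-Serna, A.M. Stuart. A note on uniform in time error estimates for approximations to reaction-diffusion equations, *IMA J. Numer. Anal.*, vol. 12, 1992, doi:10.1093/imanum/12.3.457.

[TW99] A. Turbiner, P. Winternitz. Solutions of nonlinear differential and difference equations with superposition formulas, arXiv:solv-int/9905003, 1999.

[Vi01] D. Viswanath. Global errors of numerical ODE solvers and Lyapunov's theory of stability, *IMA J. Numer. Anal.*, vol. 21, p. 387-406, 2001.
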